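# LEXICOGRAPHIC α-ROBUSTNESS: A TIGHT QUASI-POLYNOMIAL APPROXIMATION FOR $p$ FACILITIES ON A TREE UNDER SINGLE-NODE SCENARIOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution is lexicographic α-robust if, for every $k$, its $k$th largest cost exceeds the best possible $k$th largest cost by at most $\alpha$. We study how closely the smallest feasible tolerance $\alpha_{\min}$ can be approached when $p$ facilities are located at candidate nodes of a tree with $n$ nodes, under $q$ scenarios that each place their demand on one node. We give a deterministic quasi-polynomial algorithm with ratio $O(\log^2(n+q))$. Only the tolerance is relaxed: the ideal values, the ranks and the number of facilities are exact. We prove that this ratio is optimal up to a constant factor, unless NP has quasi-polynomial algorithms. Under the same assumption, the threshold is $\Theta(\log^2 q)$ for the sorted arc costs of a path in a digraph with $q$ layers of arcs. In polynomial time we obtain the ratio $O(\sqrt q)$ for both problems. Unless P = NP, no finite ratio is possible in polynomial time on general networks, and no ratio $q^{1-\varepsilon}$ is possible with two demand nodes per scenario.

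**Keywords.** Robustness, location on trees, ordered costs, approximation, dynamic programming.

**Mathematics Subject Classification.** 90B80, 68W25, 90C39.

## 1. Introduction

Kalaï, Aloulou, Vallin and Vanderpooten [9] proposed to judge a solution by all its ordered costs, and not only by the largest one. Minimizing each ordered cost separately gives an ideal vector. A solution is *lexicographic α-robust* if it stays within $\alpha$ of this vector at every rank. Such solutions exist only when $\alpha$ reaches a value $\alpha_{\min}$ that depends on the instance. These authors solved the case of one facility and asked how the approach fares on other polynomial and combinatorial problems.

With several facilities and many scenarios, the outlook seems poor. Bounds on ordered costs are not convex, and a single misplaced scenario can violate one of them by any amount. Indeed, an arbitrary attainable target vector cannot be approached within any constant factor in polynomial time, even on a path network, unless P = NP (Proposition 6.1).

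We show that the ideal vector is a much easier target, and we determine how much easier. For $p$ facilities on a tree, under scenarios that each have a single demand node, we prove the following.

- A solution with tolerance $O(\log^2(n+q))\,\alpha_{\min}$ can be found in quasi-polynomial time (Theorem 4.2).
- For some constant $c>0$, the ratio $c\log^2(n+q)$ cannot be achieved in quasi-polynomial time, unless every problem in NP can be solved in such time (Theorem 5.1).

The upper bound follows from a theorem on arbitrary dynamic programs written out as trees (Theorem 4.1). Both bounds also hold for the sorted arc costs of a path in a layered digraph.

The algorithm counts the costs below a threshold. For a robust solution, this count falls short of the best possible count by no more than the amount that the best count has just increased. This gives linear constraints. Known rounding methods violate them by a factor that grows with the depth of the dynamic program. Our main tool is a tail bound, independent of the depth, which shows that the rounded solution makes up its shortfall at slightly larger thresholds.

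Section 2 defines the problems and reviews earlier work. Section 3 restates robustness in terms of counts and gives a polynomial algorithm with ratio $O(\sqrt q)$. Section 4 presents the main algorithm, and Section 5 the matching lower bound. Section 6 shows that our restrictions on the model are needed. Section 7 concludes.

## 2. Literature review

Let $T=(V,E)$ be a tree with $n$ nodes, positive integer edge lengths and distance $d$. Let $F\subseteq V$ be a set of candidate *sites*. A solution is a non-empty set $X\subseteq F$ with $|X|\le p$. Each of $q$ scenarios $s$ gives non-negative integer weights to the nodes, and

$$C^s(X)=\sum_{v\in V}w^s_v\,d(v,X).\tag{2.1}$$

A scenario is *single-node* if only one of its weights is non-zero, so that $C^s(X)=w_s\,d(v_s,X)$. Several scenarios may share a node. This describes an incident whose place and severity are uncertain. With one scenario per customer, it is also Ogryczak's model of equitable location [15]. We call the case of single-node scenarios the *tree problem*.

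In the *path problem*, we are given an acyclic digraph with $n$ nodes and non-negative integer arc costs, in which all origin–destination paths have $q$ arcs. A solution is such a path, and its $q$ costs are those of its arcs.

Lexicographic α-robustness was introduced in [9] and developed in [10]. The algorithms of [9] handle arbitrary scenarios for one facility. Puerto, Rodríguez-Chía and Tamir [16] studied the related minmax regret ordered median problem, again for one facility. We know of no approximation algorithm for $\alpha_{\min}$ with several facilities, apart from the ratio $q$ given by the usual averaging argument [1].

Kasperski and Zieliński [12] showed that minimizing a single quantile of the scenario costs can be inapproximable. Kumar and Kleinberg [13] studied coordinate-wise approximation of sorted vectors. Chakrabarty and Swamy [5] approximated, within a constant, the best simultaneous factor for all monotone symmetric norms in clustering. Their guarantee is multiplicative and concerns sums of largest costs. It does not bound the additive error at each rank.

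The closest techniques concern dynamic programs with packing constraints. The linear program that we use, its top-down rounding, and the bound of Lemma 4.2 come from Guo et al. [7], Dinitz, Kortsarz and Li [6], and Li, Xu and Zhang [14]. Bamas, Li and Rohwedder [3] give a general framework. For the minmax shortest path with $q$ scenarios, the ratio of [14] is $O(\log n\log q)$ in quasi-polynomial time, and Carlson, Makarychev and Mosenzon [4] prove nearly matching hardness. Recursive composition of a hard instance, which we use in Section 5, appears in [4, 8, 11].

The new ingredients here are the passage from tolerances to shortfalls, the depth-free bound of Lemma 4.3, and a lower bound that loses no doubly logarithmic factor.

## 3. The minimum tolerance problem

### 3.1. Tolerance and counts

In this section, a problem is any finite set of solutions, each having $q$ non-negative integer costs. Write $\hat C^k(X)$ for the $k$th largest cost of $X$, and $c_k^*=\min_X\hat C^k(X)$ for the $k$th *ideal value*.

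**Definition 3.1.** The *tolerance* of $X$ is
$$\operatorname{tol}(X)=\max_{1\le k\le q}\big(\hat C^k(X)-c_k^*\big),$$
and $\alpha_{\min}=\min_X\operatorname{tol}(X)$. An algorithm has *ratio* $\rho$ if it always returns a solution $X$ with $\operatorname{tol}(X)\le\rho\,\alpha_{\min}$.

The robust set $A(\alpha)$ of [9] is $\{X:\operatorname{tol}(X)\le\alpha\}$. The tolerance is also the maximum regret of $X$ over all ordered objectives $\sum_k\lambda_k\hat C^k$ with $\lambda\ge0$ and $\sum_k\lambda_k=1$. Indeed, each such regret is at most $\sum_k\lambda_k(\hat C^k(X)-c_k^*)$, with equality for unit vectors.

Let $N(X,t)$ be the number of costs of $X$ that are at most $t$, and let $M(t)=\max_XN(X,t)$. Both are non-decreasing in $t$.

**Property 3.1.** *We have $\operatorname{tol}(X)\le\alpha$ if and only if $N(X,t+\alpha)\ge M(t)$ for all $t$.*

*Proof.* The inequality $\hat C^k(X)\le t$ means $N(X,t)\ge q-k+1$. Hence $c_k^*\le t$ means $M(t)\ge q-k+1$. Both conditions therefore say that $c_k^*\le t$ implies $\hat C^k(X)\le t+\alpha$, for all $k$ and $t$. □

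Fix $\alpha>0$. For an integer $j$, put
$$N_j(X)=N(X,j\alpha),\qquad M_j=M(j\alpha),\qquad \Delta_j=M_j-M_{j-1}.$$
The $\Delta_j$ are non-negative integers with sum $q$. The *shortfall* of $X$ at $j$ is $D_j(X)=M_j-N_j(X)\ge0$. By Property 3.1,

$$\operatorname{tol}(Y)\le\alpha\quad\Longrightarrow\quad D_j(Y)\le\Delta_j\ \text{ for all }j.\tag{3.1}$$

**Property 3.2.** *Suppose that the ideal values are known, and that a procedure returns $X$ with $\operatorname{tol}(X)\le\rho\alpha$ whenever $\alpha>0$ and $\alpha\ge\alpha_{\min}$, where $\rho\ge 1$. Then polynomially many calls give the ratio $2\rho$.*

*Proof.* Try $\alpha=2^h/(2\rho)$ for $h=0,1,\dots$, until $\alpha$ exceeds the largest possible cost, and keep the best solution. If $\alpha_{\min}=0$, the first call gives tolerance at most $1/2$, hence $0$. Otherwise some trial value lies in $[\alpha_{\min},2\alpha_{\min})$. □

### 3.2. Example

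Take a path network with sites at positions $0,3,6,12,100$, and let $p=2$. There are five scenarios of unit weight: three at $0$, one at $12$ and one at $100$. The ideal vector is $(6,0,0,0,0)$.

| Solution | Ordered costs | Tolerance |
|---|---|---|
| $\{6,100\}$ (minmax) | $(6,6,6,6,0)$ | 6 |
| $\{0,100\}$ (minimum sum) | $(12,0,0,0,0)$ | 6 |
| $\{3,100\}$ | $(9,3,3,3,0)$ | $3=\alpha_{\min}$ |

The function $M$ reaches $4$ at $t=0$ and $5$ at $t=6$. The last solution reaches these counts three units later.

### 3.3. A polynomial algorithm

Call a problem *tractable* if, for every non-decreasing step function $g$, the sum of the values of $g$ at the $q$ costs can be minimized in polynomial time. Then $M(t)$ and the ideal values can be computed in polynomial time. The path problem is tractable. So is the tree problem: Tamir's algorithm [18] minimizes, over sets of at most $p$ nodes of a tree, a sum of opening costs and non-decreasing functions of the service distances.

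**Theorem 3.1.** *Every tractable problem has a polynomial algorithm with ratio $4\lceil\sqrt{2q}\,\rceil$.*

*Proof.* Let $b=\lceil\sqrt{2q}\,\rceil$ and $\alpha\ge\alpha_{\min}$. Let $I$ be the set of the integers $b\lceil c_k^*/(b\alpha)\rceil$. For $i\in I$, choose $j(i)\in(i,i+b]$ minimizing
$$\frac{\Delta_j}{M_j-M_i+1},$$
and call the minimum $\varphi_i$.

If $\varphi_i>0$, every $\Delta_j$ in the window $(i,i+b]$ is at least $1$. Hence $\Delta_{i+l}\ge\varphi_i(l+1)$ for $1\le l\le b$, and $M_{i+b}-M_i>\varphi_ib^2/2$. The windows are disjoint and $2q\le b^2$, so $\sum_i\varphi_i<1$.

By tractability, we can find $X$ minimizing
$$\sum_{i\in I}\frac{D_{j(i)}(X)}{M_{j(i)}-M_i+1}.$$
By (3.1), the minimum is at most $\sum_i\varphi_i<1$. Every term is thus below $1$, and integrality gives $N_{i+b}(X)\ge N_{j(i)}(X)\ge M_i$.

For the index $i$ associated with $c_k^*$, we have $M_i\ge q-k+1$ and $(i+b)\alpha\le c_k^*+2b\alpha$. So $\operatorname{tol}(X)\le2b\alpha$, and Property 3.2 applies. □

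## 4. Lexicographic α-robust $p$-facility problem on a tree

### 4.1. Preliminaries

We write a dynamic program as a tree of choices.

**Definition 4.1.** A *choice tree* is a rooted tree whose nodes are alternately *decisions* and *options*. The root is a decision, and every decision has at least one option as a child. An option has any number of decisions as children, and carries a possibly empty list of costs.

A *plan* of a decision consists of one of its options, together with a plan of each child of that option. Its costs are those carried by its options. The solutions are the plans of the root, and each is required to have $q$ costs. The *depth* $H$ is the largest number of decisions on a branch.

**Lemma 4.1.** *The tree problem reduces to a choice tree of depth $O(\log n)$ and size $q\,n^{O(\log n)}$. The path problem reduces to one of depth $O(\log q)$ and size $n^{O(\log q)}$ times the input size. The reductions preserve $\alpha_{\min}$, and every plan yields a solution whose tolerance is no larger.*

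*Proof.* For paths, a decision is a pair of nodes to be joined. Its options are the nodes of the middle layer that lie on a path between them, and each has two children. For consecutive layers, the options are the arcs joining the pair.

For trees, call $\phi:V\to F$ *consistent* if $\phi(v)=\phi(u)$ whenever $v$ is the neighbour of $u$ on the way from $u$ to $\phi(u)$. This is a condition on each edge. Following the way from $u$ to $\phi(u)$ shows that $\phi(V)$ equals $X_\phi=\{v:\phi(v)=v\}$. Conversely, given a solution $X$, map each node to its nearest site in $X$, with ties broken by a fixed order. This map is consistent, and $X_\phi=X$.

Every non-empty $U\subseteq V$ induces a forest. It therefore has a node $c(U)$ such that $U\setminus\{c(U)\}$ splits into sets $U_1,U_2$ of size at most $2|U|/3$, with no edge between them. Fix such splits recursively, starting from $V$.

A decision is a triple $(U,\psi,k)$. Here $\psi$ gives the labels of the nodes $c(U')$ for the sets $U'$ above $U$, and $k$ is a budget. The root is $(V,\emptyset,p)$. An option chooses:

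- a label $x\in F$ for $c=c(U)$, consistent with $\psi$ on the edges from $c$ to labelled nodes;
- integers $k_1,k_2\ge0$ with sum $k-1$ if $x=c$, and sum $k$ otherwise.

The option carries the costs $w_sd(c,x)$ of the scenarios with $v_s=c$. It has one child for each non-empty $U_i$, with budget $k_i$ and the extended labelling. Decisions without options are deleted from the bottom up, together with their parent options.

The depth is $O(\log n)$, and a decision has at most $n(p+1)$ options. Every edge is checked, so the plans give exactly the consistent maps with $|X_\phi|\le p$. The costs of a plan are at least those of $X_\phi$, scenario by scenario. Every solution is also given by a plan with exactly its costs. Hence the ideal values and $\alpha_{\min}$ are preserved. □

The proof uses only that each cost is non-decreasing in the service distance. It therefore applies to regrets as well.

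### 4.2. Determination of a robust plan

#### 4.2.1. *Principle and notations*

Fix a choice tree of depth $H$ and a value $\alpha>0$. Put
$$\Lambda=\lceil\ln(8q)\rceil,\qquad R=8(H+1)\Lambda,\qquad b=2R+8\Lambda^2.$$
Let $I=\{\lceil c_k^*/\alpha\rceil:1\le k\le q\}$, and let $I^+$ be the set of integers in the windows $(i,i+b]$, $i\in I$. We look for a plan $X$ such that

$$N_{i+b}(X)\ge M_i\qquad\text{for all }i\in I.\tag{4.1}$$

For $i=\lceil c_k^*/\alpha\rceil$, we have $M_i\ge q-k+1$ and $(i+b)\alpha\le c_k^*+(b+1)\alpha$. So (4.1) implies $\operatorname{tol}(X)\le(b+1)\alpha$.

Let $n_j(a)$ be the number of costs at most $j\alpha$ carried by option $a$. For a decision $v$, let $M_j(v)$ be the largest number of such costs in a plan of $v$. For an option $a$ of $v$, put

$$r_j(a)=M_j(v)-n_j(a)-\sum_{c\text{ child of }a}M_j(c)\ \ge 0.\tag{4.2}$$

These numbers, and the ideal values, are computed from the leaves upwards. For a plan $y$ of $v$, the sum of (4.2) over its options telescopes:
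$$D_j(y):=M_j(v)-N_j(y)=\sum_{a\in y}r_j(a).$$

Consider the following linear program, with a variable $x_z\ge0$ for each node $z$:

$$\begin{aligned}
x_{\text{root}}&=1,\\
\sum_{a\text{ option of }v}x_a&=x_v&&\text{for each decision }v,\\
x_c&=x_a&&\text{for each child }c\text{ of an option }a,\\
\sum_{a'\preceq a}r_j(a')\,x_{a'}&\le\Delta_j\,x_a&&\text{for each option }a\text{ and }j\in I^+.
\end{aligned}\tag{4.3}$$

Here $a'\preceq a$ ranges over $a$ and the options below it. If $\alpha\ge\alpha_{\min}$, the indicator vector of an optimal plan is feasible, by (3.1).

**Algorithm α-ROUND**

```
begin
    compute the ideal values and the numbers r_j(a), j in I+;
    solve (4.3), and stop if it is infeasible;
    mark the root;
    while some marked decision v has no chosen option do
        choose option a of v with probability x_a / x_v;
        mark the children of a;
    return the chosen options;
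end
```

All random choices are independent. For a decision $v$ with $x_v>0$, let $y_v$ be the random plan obtained by starting at $v$. Put
$$\mu_j(v)=\mathbb E\,D_j(y_v),\qquad\mu_j(a)=r_j(a)+\sum_{c\text{ child of }a}\mu_j(c).$$
When $x_a>0$, the last constraint of (4.3) says that $\mu_j(a)\le\Delta_j$ for $j\in I^+$. Moreover, $\mu_j(v)$ is the average of the $\mu_j(a)$ with weights $x_a/x_v$. We denote the returned plan by $X$.

#### 4.2.2. *Bounding the shortfall*

The following bound is known in essence [6, 7, 14]. We include its short proof.

**Lemma 4.2.** *If $j\in I^+$ and $\Delta_j>0$, then*
$$\mathbb E\exp\Big(\frac{D_j(X)}{(H+1)\Delta_j}\Big)\le2.$$

*Proof.* Divide $D_j$, $r_j$ and $\mu_j$ by $\Delta_j$, and drop the index. Let $\lambda_h=1/(H+1-h)$ for $0\le h\le H$. Then $e^{\lambda_{h-1}}-1\le\lambda_h$.

We show by induction that
$$\mathbb E\,e^{\lambda_0D(y_v)}\le1+\lambda_h\mu(v)$$
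whenever the subtree of $v$ has depth at most $h$. Given the option $a$, the children are independent, so the conditional expectation is at most $e^{\lambda_{h-1}\mu(a)}$. Since $\mu(a)\in[0,1]$, convexity bounds this by $1+\lambda_h\mu(a)$. Averaging over $a$ completes the induction. Finally, $\lambda_H=1$. □

This lemma is not enough for our ratio. If $M_j$ doubles at every step, it allows a shortfall larger than $M_j$ itself. Handling growth with this lemma alone leads to windows of length $O(H\log^2q)$.

#### 4.2.3. *Bounding the gain*

We now use the fact that the count of every partial plan increases with the threshold. The resulting bound does not involve $H$.

**Lemma 4.3.** *If $j<l$, $l\in I^+$ and $\Delta_l>0$, then*
$$\mathbb E\exp\Big(-\frac{N_l(X)-N_j(X)}{\Delta_l}\Big)\le2\exp\Big(-\frac{M_l-M_j}{4\Delta_l}\Big).$$

*Proof.* For $\sigma,\mu\ge0$, put
$$\Phi(\sigma,\mu)=e^{-\sigma/4}\,(2^{-\sigma}+\mu).$$
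This function is decreasing in $\sigma$ and affine in $\mu$. It has three further properties.

(i) *$\Phi(g,0)\ge e^{-g}$ for $g\ge0$.* This holds because $\frac14+\ln2<1$.

(ii) *$\Phi(\mu,\mu)\ge1$ for $\mu\in[0,1]$.* Since $e^{1/4}-1<1-\ln 2$, convexity gives
$$e^{\mu/4}\le1+(e^{1/4}-1)\mu\le1-\mu\ln2+\mu\le2^{-\mu}+\mu .$$

(iii) *If $\mu_i\in[0,1]$ and $\sigma_i\ge\mu_i$ for $i=1,2$, then*
$$\Phi(\sigma_1,\mu_1)\,\Phi(\sigma_2,\mu_2)\le\Phi(\sigma_1+\sigma_2,\mu_1+\mu_2).$$
Indeed, $2^{-\sigma_i}\le2^{-\mu_i}\le1-\mu_i/2$, and so
$$2^{-\sigma_1}\mu_2+2^{-\sigma_2}\mu_1+\mu_1\mu_2\le\mu_1+\mu_2 .$$

Now measure all counts in units of $\Delta_l$. Write $r=r_l$ and $\mu=\mu_l$, and put
$$G(y)=N_l(y)-N_j(y),\qquad g(a)=n_l(a)-n_j(a),\qquad\sigma(v)=M_l(v)-M_j(v).$$
All three are non-negative. Subtracting (4.2) at $j$ from (4.2) at $l$ gives, for every option $a$ of $v$,

$$\sigma(v)\le r(a)+g(a)+\sum_{c\text{ child of }a}\sigma(c).\tag{4.4}$$

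We prove from the leaves upwards that

$$\mathbb E\,e^{-G(y_v)}\le\Phi(\sigma(v),\mu(v)).\tag{4.5}$$

Fix an option $a$ of $v$ with $x_a>0$. For a child $c$ of $a$, put $\sigma'(c)=\max\{\sigma(c),\mu(c)\}$. Then
$$\mathbb E\,e^{-G(y_c)}\le\Phi(\sigma'(c),\mu(c)).$$
This is the induction hypothesis if $\sigma(c)\ge\mu(c)$. Otherwise it follows from (ii) and $G\ge0$.

By independence, (i) and (ii),
$$\mathbb E\big[e^{-G(y_v)}\mid a\big]\le\Phi(r(a),r(a))\;\Phi(g(a),0)\prod_c\Phi(\sigma'(c),\mu(c)).$$
In each factor, the first argument is at least the second. The second arguments sum to $\mu(a)\le1$. We may therefore apply (iii) repeatedly. By (4.4), the product is at most $\Phi(\sigma(v),\mu(a))$. Since $\Phi$ is affine in $\mu$, averaging over $a$ proves (4.5).

At the root, $\Phi(\sigma,\mu)\le2e^{-\sigma/4}$. □

#### 4.2.4. *Treatment of a window*

**Lemma 4.4.** *For each $i\in I$, we can compute at most two random variables, each the exponential of an affine function of the counts of $X$ and each of expectation at most $2e^{-\Lambda}$, with the following property. If all of them are smaller than $1$, then $N_{i+b}(X)\ge M_i$.*

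*Proof.* If $\Delta_j=0$ for some $j\in(i,i+b]$, then $D_j(X)=0$ for every possible output. Hence $N_{i+b}(X)\ge M_j\ge M_i$, and no variable is needed.

Otherwise, let $j$ minimize $\Delta_j$ over $(i,i+2R]$. The first variable is
$$\exp\Big(\frac{D_j(X)}{(H+1)\Delta_j}-\Lambda\Big).$$
Lemma 4.2 bounds its expectation. When it is smaller than $1$,

$$D_j(X)<R\Delta_j/8.\tag{4.6}$$

*Case 1: $j>i+R$.* By the choice of $j$, we have $M_j-M_i\ge R\Delta_j$. Then (4.6) gives $N_j(X)\ge M_i$.

*Case 2: $j\le i+R$.* Put $S_l=M_l-M_j$. By the choice of $j$, we have $S_{i+2R}\ge R\Delta_j\ge1$.

There is an index $l\in(i+2R,i+b]$ with $S_l\ge8\Lambda\Delta_l$. Otherwise we would have $S_{l-1}<(1-\frac1{8\Lambda})S_l$ for $8\Lambda^2$ consecutive indices, and so $S_{i+2R}<qe^{-\Lambda}<1$.

For this $l$, the second variable is
$$\exp\Big(\frac{S_l/8-\big(N_l(X)-N_j(X)\big)}{\Delta_l}\Big).$$
By Lemma 4.3, its expectation is at most $2e^{-S_l/(8\Delta_l)}\le2e^{-\Lambda}$. When both variables are smaller than $1$,
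$$N_l(X)-N_j(X)>S_l/8\ge R\Delta_j/8>D_j(X).$$
Hence $N_{i+b}(X)\ge N_l(X)\ge M_j\ge M_i$. □

#### 4.2.5. *Ratio and complexity*

**Theorem 4.1.** *For a choice tree of depth $H$, the ratio*
$$32(H+1)\Lambda+16\Lambda^2+2,\qquad\Lambda=\lceil\ln(8q)\rceil,$$
*is achieved by a deterministic algorithm that is polynomial in the size of the choice tree and its costs.*

*Proof.* Let $\alpha\ge\alpha_{\min}$, and let $Z$ be the sum of the variables of Lemma 4.4 over $i\in I$. Then $\mathbb EZ\le4qe^{-\Lambda}\le1/2$. Every output with $Z<1$ satisfies (4.1).

Each term of $Z$ is a constant times a product of factors attached to the chosen options. Its conditional expectation, given the options already chosen, is therefore computed in one upward pass. Replace each random choice of α-ROUND by an option with $x_a>0$ that minimizes the conditional expectation of $Z$. All exponents are $O(q)$ in absolute value, so polynomially many bits keep the total numerical error below $1/4$.

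The resulting plan has $Z<1$, and hence tolerance at most $(b+1)\alpha$. Property 3.2 gives the ratio $2(b+1)$. □

Together with Lemma 4.1, this yields the main upper bound.

**Theorem 4.2.** *The tree problem has a deterministic algorithm with ratio $O(\log(2q)\log(n+q))$, whose running time is $n^{O(\log n)}$ times a polynomial in the input size. The path problem has one with ratio $O(\log^2(2q))$, whose running time is $n^{O(\log q)}$ times a polynomial in the input size.*

## 5. Optimality of the ratio

We construct a family of tests in which a good solution loses at most one of $B$ contributions, while a bad solution loses all of them in some test. Each test is then spread over $B^2$ consecutive thresholds. The whole instance has size $2^{O(B)}$.

### 5.1. Preliminaries

We use the following consequence of the PCP theorem [2] and parallel repetition [17].

**Label cover.** *Given a 3-CNF formula of size $\nu$ and an integer $L\ge1$, one can construct in time $\nu^{O(L)}$ a bipartite graph $(U,W,\mathcal E)$ without isolated vertices, a set $\Sigma$, an integer $m\ge 1$ with $2^m\le\nu^{O(L)}$, and maps $\pi_{uw}:\Sigma\to\{0,1\}^m$ for $uw\in\mathcal E$, with the following property. Say that labellings $a:U\to\Sigma$ and $z:W\to\{0,1\}^m$ satisfy $uw$ if $\pi_{uw}(a(u))=z(w)$. If the formula is satisfiable, some labellings satisfy all edges. Otherwise, all labellings satisfy at most a fraction $2^{-L}$ of the edges.*

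Choose $B=2^L\ge2$ with $\log_2^2\nu\le B<2\log_2^2\nu$. Then $\nu^{O(L^2)}=2^{O(B)}$. We identify $\{0,1\}^m$ with the field of order $2^m$.

Draw a *random triple* $(w,u^0,u^1)$ by taking a uniform edge $u^0w$ and then a uniform neighbour $u^1$ of $w$. If the formula is unsatisfiable, every $a:U\to\Sigma$ satisfies

$$\Pr\big[\pi_{u^0w}(a(u^0))=\pi_{u^1w}(a(u^1))\big]\le1/B.\tag{5.1}$$

Indeed, this probability is the expected fraction of satisfied edges when each $w$ takes the projected label of a random neighbour.

### 5.2. Construction of the tests

A *terminal* is a sequence $(u_1,a_1,\dots,u_L,a_L)$ with $u_i\in U$ and $a_i\in\Sigma$. Its *position* is $(u_1,\dots,u_L)$. A *strategy* $\theta$ assigns a label $\theta(u_1,\dots,u_i)\in\Sigma$ to every sequence of length $1\le i\le L$. It *selects* one terminal at each position, namely the one with $a_i=\theta(u_1,\dots,u_i)$ for all $i$. Every terminal is selected by some strategy.

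A *test* consists of:

- for $1\le i\le L$, a vertex $w_i\in W$ and two distinct neighbours $u_i^0,u_i^1$ of $w_i$;
- a non-zero field element $\xi$;
- for each of the $B-1$ binary strings $\gamma$ of length less than $L$, a bit $e_\gamma$ and an index $j_\gamma\in\{1,\dots,m\}$, subject to $\sum_\gamma j_\gamma\le2B$.

The number $K$ of tests is at most $|\mathcal E|^{2L}\,2^m\,2^B\,4^B=2^{O(B)}$.

A test concerns the $B$ positions $(u_1^{\beta_1},\dots,u_L^{\beta_L})$, for $\beta\in\{0,1\}^L$. A terminal at position $\beta$ is *blocked* if, for every $i$,

$$\text{bit } j_\gamma \text{ of }\ \xi\cdot\pi_{u_i^{\beta_i}w_i}(a_i)\ \text{ equals }\ e_\gamma\oplus\beta_i,\qquad\text{where }\gamma=\beta_1\cdots\beta_{i-1}.\tag{5.2}$$

The other terminals at these $B$ positions are *free* for the test.

**Lemma 5.1.** *If the formula is satisfiable, some strategy selects at most one blocked terminal in every test. If it is unsatisfiable, every strategy selects $B$ blocked terminals in some test.*

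*Proof.* In the first case, let $\theta(u_1,\dots,u_i)$ be the label of $u_i$ in labellings that satisfy all edges. Consider two strings $\beta,\beta'$ that first differ at index $i$. For both, the projection in (5.2) is the label of $w_i$, and $\gamma$ is the same. But (5.2) demands opposite bits. So at most one of the two selected terminals is blocked.

In the second case, fix $\theta$ and draw $L$ independent random triples $(w_i,u_i^0,u_i^1)$. For $\gamma$ of length $i-1$ and $\epsilon\in\{0,1\}$, put
$$z_\gamma^\epsilon=\pi_{u_i^\epsilon w_i}\big(\theta(u_1^{\gamma_1},\dots,u_{i-1}^{\gamma_{i-1}},u_i^\epsilon)\big).$$
Given the first $i-1$ triples, (5.1) shows that $z^0_\gamma=z^1_\gamma$ has probability at most $1/B$. There are $B-1$ strings, so some choice of triples has $z^0_\gamma\ne z^1_\gamma$ for all $\gamma$. In particular, $u_i^0\ne u_i^1$ for all $i$.

Next draw a uniform non-zero $\xi$. Let $j_\gamma$ be the first bit at which $\xi z_\gamma^0$ and $\xi z_\gamma^1$ differ. Their difference is a uniform non-zero element, so $\Pr[j_\gamma>k]\le2^{-k}$ and $\mathbb Ej_\gamma\le2$. Hence some $\xi$ gives $\sum_\gamma j_\gamma\le2B$.

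Let $e_\gamma$ be bit $j_\gamma$ of $\xi z_\gamma^0$. In the resulting test, all $B$ selected terminals satisfy (5.2). □

If there is no test, or if some test has no free terminal, the lemma already decides the formula. We assume from now on that neither occurs.

### 5.3. Construction of the costs

Put $J=B^2$, $f_0=1$ and $f_{j+1}=\lceil Bf_j/(B-1)\rceil$. Since
$$f_{j+1}+B-1\le\frac B{B-1}\,(f_j+B-1),$$
we have $f_J\le B\,4^B$.

Number the tests $\kappa=0,\dots,K-1$. Put $\ell=K(J+1)$ and $t_\kappa=\ell+1+\kappa(J+1)$. The intervals $[t_\kappa,t_\kappa+J]$ partition the integers of $(\ell,2\ell]$. Each terminal receives a list of costs:

- for each test $\kappa$ in which it is blocked, $f_J$ copies of $t_\kappa+J$;
- for each test $\kappa$ in which it is free, $f_J$ integers of $[t_\kappa,t_\kappa+J]$, exactly $f_j$ of which are at most $t_\kappa+j$, for each $0\le j\le J$.

Let $N^\circ(\theta,t)$ count the entries at most $t$ in the lists of the terminals selected by $\theta$. Let $M^\circ(t)=\max_\theta N^\circ(\theta,t)$.

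**Lemma 5.2.** *If the formula is satisfiable, some $\theta$ has $N^\circ(\theta,t+1)\ge M^\circ(t)$ for every integer $t$. Otherwise, every $\theta$ has $N^\circ(\theta,t_\kappa+J-1)<M^\circ(t_\kappa)$ for some $\kappa$.*

*Proof.* Suppose that $\theta$ selects $k$ free terminals in test $\kappa$. For $0\le j<J$,
$$N^\circ(\theta,t_\kappa+j)=\kappa Bf_J+kf_j.$$
At every integer not of this form, all strategies have the same count.

In the satisfiable case, take the strategy of Lemma 5.1. For $t=t_\kappa+j$ with $j<J$,
$$N^\circ(\theta,t+1)\ge\kappa Bf_J+(B-1)f_{j+1}\ge\kappa Bf_J+Bf_j\ge M^\circ(t).$$

In the unsatisfiable case, take a test with $k=0$. Then $N^\circ(\theta,t_\kappa+J-1)=\kappa Bf_J$. A strategy that selects a free terminal has a larger count already at $t_\kappa$. □

### 5.4. Construction of the networks

**Lemma 5.3.** *In time $2^{O(B)}$, one can construct an instance of the path problem on a series–parallel digraph, and an instance of the tree problem with unit weights. In both, $\alpha_{\min}\le1$ if the formula is satisfiable, and $\alpha_{\min}\ge B^2$ otherwise.*

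*Proof. The path problem.* To each terminal associate a chain, made of one arc of cost $0$ and one arc for each entry of its list. To each shorter sequence $h=(u_1,a_1,\dots,u_i,a_i)$, including the empty one, associate the series composition over $u\in U$ of the parallel composition over $a\in\Sigma$ of the graphs of $(h,u,a)$.

The paths through the graph of the empty sequence correspond to the strategies. All have $|U|^L+KBf_J$ arcs. Since costs are integers, the claim follows from Lemma 5.2 and Property 3.1.

*The tree problem.* A *gate* is a sequence $g=(u_1,a_1,\dots,a_{i-1},u_i)$ with $1\le i\le L$. It has a site $(g,a)$ for each $a\in\Sigma$, and an idle site $(g,0)$, where $0\notin\Sigma$. Thus the terminals are sites. There is one more site $z$. The *parent site* of $g$ is $(u_1,a_1,\dots,u_{i-1},a_{i-1})$ if $i>1$, and $z$ if $i=1$.

Add the following nodes, which are not sites:

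- for each gate, a *hub* adjacent to all its sites;
- for each gate, a *link* adjacent to its idle site and to its parent site;
- a hub adjacent only to $z$.

Give all these edges length $\ell$. The result is a tree. Let $p$ be the number of hubs. There are three kinds of scenarios.

1. For each entry $c$ in the list of a terminal, place a scenario at a new leaf at distance $c$ from that terminal. Let $Q-1$ be the number of these scenarios.
2. Place $Q$ *guard* scenarios at each hub and each link. Let $\Gamma$ be the number of guards, and put $q_0=\Gamma+Q-1$.
3. Let $P$ be the largest distance between two nodes created so far, so that $2\ell<P=O(L\ell)$. For each integer $c\in(2\ell,P]$, place $q_0$ scenarios at a new leaf at distance $c$ from $z$.

The instance has size $2^{O(B)}$, and no cost is below $\ell$. For $\ell\le t\le2\ell$:

- a scenario of kind 1 has cost at most $t$ exactly when its terminal is open and its entry is at most $t$;
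- a guard has cost at most $t$ exactly when an adjacent site is open;
- no scenario of kind 3 has cost at most $t$.

Call $X$ *valid* if every hub and link has an adjacent open site. An invalid solution loses at least $Q$ guards, so $N(X,2\ell)<\Gamma$.

A valid solution contains $z$ and exactly one site of each gate. If this site is not idle, the link forces the parent site to be open. So all terminals of $X$ are selected by one strategy. To define it, proceed by induction on the length of the sequence: take the label opened at the gate reached so far, or any label if that gate is idle.

Conversely, a strategy $\theta$ defines a valid solution $X_\theta$. It opens $z$, the labels of $\theta$ at the gates that $\theta$ reaches, and the idle sites of the other gates. Its terminals are exactly those selected by $\theta$. Therefore

$$M(t)=\Gamma+M^\circ(t)\qquad\text{for }\ell\le t\le2\ell.\tag{5.3}$$

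Suppose that the formula is satisfiable, and take $\theta$ from Lemma 5.2. We check that $N(X_\theta,t+1)\ge M(t)$ for every integer $t$.

- For $t<\ell$, we have $M(t)=0$.
- For $\ell\le t<2\ell$, this follows from (5.3) and Lemma 5.2.
- For $2\ell\le t<P$, we have $M(t)\le q_0+(t-2\ell)q_0$. The scenarios of kind 3 alone give this count to $X_\theta$ at $t+1$.
- For $t\ge P$, all costs of $X_\theta$ are at most $t$.

Hence $\alpha_{\min}\le1$.

Suppose now that the formula is unsatisfiable. An invalid solution has $N(X,2\ell)<M(\ell)$, so its tolerance exceeds $\ell\ge J$. A valid solution has $N(X,t_\kappa+J-1)<M(t_\kappa)$ for some $\kappa$, by (5.3) and Lemma 5.2. Its tolerance is an integer greater than $J-1$. □

**Theorem 5.1.** *There is a constant $c>0$ such that, unless every problem in NP has a deterministic quasi-polynomial algorithm, no deterministic quasi-polynomial algorithm achieves the ratio $c\log^2(n+q)$ for the tree problem or for the path problem. This holds for unit weights in the first case, and for series–parallel digraphs in the second.*

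*Proof.* In Lemma 5.3 we have $\log(n+q)=O(B)$, so $c\log^2(n+q)<B^2$ for a suitable $c$. An algorithm with this ratio returns a solution of tolerance below $B^2$ exactly when the formula is satisfiable. The tolerance can be computed in polynomial time, since both problems are tractable. The instances have size $2^{O(\log^2\nu)}$, so satisfiability would be decided in quasi-polynomial time. □

## 6. General networks, scenarios and targets

The positive results on location assume a tree, single-node scenarios, and the ideal vector as target. None of the three assumptions can simply be dropped.

**Proposition 6.1.** *Unless P = NP, none of the following can be done in polynomial time.*

1. *Achieve any finite ratio on general networks, with single-node scenarios of unit weight.*
2. *Achieve the ratio $q^{1-\varepsilon}$, for a fixed $\varepsilon\in(0,1)$, on stars with at most two demand nodes per scenario.*
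3. *Given attainable upper bounds on some of the ordered costs, meet them within a fixed factor $\rho$, on a path network with single-node scenarios of unit weight.*

*Proof.* (1) Take a connected graph with unit lengths, in which every node is a site and carries one scenario. A dominating set of $p$ nodes has $p$ costs equal to $0$ and all others equal to $1$, which is ideal. If such a set exists, then $\alpha_{\min}=0$, and any finite ratio forces the algorithm to return a dominating set.

(2) Take a graph with $m$ edges, and put $J=(2m)^{\lceil1/\varepsilon\rceil}$. Its vertices are the sites, and form the leaves of a star with unit lengths. For each edge, one scenario puts weight $J$ on both endpoints. Its cost is $4J$ if neither is open, and at most $2J$ otherwise. For each $c=1,\dots,2J$, add $m$ scenarios with weight $c$ on the centre. Their cost is always $c$. Thus $q=m(2J+1)$ and $q^{1-\varepsilon}<2J$.

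Let $Y$ be a vertex cover with at most $p$ vertices. For integers $0\le t<2J$, we have $M(t)\le m+tm\le N(Y,t+1)$. Also $N(Y,2J)=q$. Hence $\alpha_{\min}\le1$. A solution that is not a cover has tolerance at least $2J$, so the algorithm must return a cover.

(3) Take a graph with edges $e=1,\dots,m$, and an integer $\lambda>\rho$ with $\lambda\ge2$. Place one site per vertex on a line, at intervals of $3\lambda^{m+1}$. For each vertex $v$ and edge $e$, place a scenario to the right of $v$, at distance $\lambda^e$ if $v\in e$ and $\lambda^{e+1}$ otherwise. For $\lambda^e\le t<\lambda^{e+1}$,
$$N(X,t)=|X|(e-1)+|X\cap e|.$$
Require, for each $e$, that the $(p(e-1)+1)$th smallest cost be at most $\lambda^e$. A vertex cover with $p$ vertices meets these bounds. Any solution that meets them within the factor $\rho$ is a vertex cover. □

The second bound is nearly exact. For arbitrary scenarios (2.1) on a tree, a minimizer $X$ of $\sum_sC^s$ is a $p$-median and is found in polynomial time [18]. Comparison with a solution of minimum tolerance gives $\sum_k(\hat C^k(X)-c_k^*)\le q\,\alpha_{\min}$. All terms are non-negative, so this solution has ratio $q$.

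## 7. Conclusions and perspectives

For $p$ facilities on a tree under single-node scenarios, the best ratio achievable in quasi-polynomial time for the minimum tolerance is $\Theta(\log^2(n+q))$, unless NP has quasi-polynomial algorithms. The same holds for the sorted arc costs of a path in a layered digraph, with threshold $\Theta(\log^2q)$. One computed solution is then within $O(\log^2(n+q))\,\alpha_{\min}$ of the optimum for every ordered objective with non-negative weights summing to one, convex or not.

The algorithm is polynomial when the choice tree is given explicitly. For the tree and path problems themselves, our polynomial ratio is $O(\sqrt q)$, and we have not obtained the optimal ratio in polynomial time. The assignment problem, with one cost per agent, is covered by Theorem 3.1, but its exact threshold is not determined here.
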